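\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSA}{\operatorname{MSA}}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}

\title{Method of Successive Approximations with Unbounded Cost Gradients: Divergence and Error Floor under Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Taoufik and Missaoui proved that the Method of Successive Approximations (MSA) for stochastic optimal control is a contraction when the dissipation rate $\mu$ is large or the horizon $T$ is short. They assume that the cost gradients are bounded, which the deterministic theory does not require. We show that this assumption cannot be weakened to any unbounded growth. For every $\mu$, $T$ and noise level $\eps>0$, MSA fails to converge on a strongly convex planar problem with additive noise in one coordinate. We then compute the worst limiting error of MSA over problems with additive noise and unit Lipschitz constants. If the Jacobian of the drift does not depend on the control, this error is $\exp(-(I_0+o(1))/(\eps^2T^5))$ as $T\to0$, with $I_0=3125\pi^4/16384$, and $\exp(-(I_1+o(1))\mu^5/\eps^2)$ as $\mu\to\infty$, with $I_1$ given by a Sturm--Liouville problem. Without that condition on the drift, the fifth powers remain exact and the constants are determined up to a factor of four.
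\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Method of Successive Approximations (MSA) looks for a control satisfying the maximum principle by repeating three steps: solve the state equation, solve the adjoint equation, and minimize the Hamiltonian. It has long been known that the iteration can diverge \cite{CL}. For deterministic systems with Lipschitz cost gradients, Smith and Bullo \cite{SB} showed that strong dissipation or a short horizon makes it a contraction. Taoufik and Missaoui \cite{TM} obtained the same conclusion for stochastic systems, assuming also that the cost gradients are bounded \cite[Assumption IV.1]{TM}. This excludes quadratic costs.

The same bound is used to analyze the modified MSA \cite{KSS,SS}, the soft-update MSA \cite{JL} and the proximal policy gradient method \cite{RSZ}. In the last work it is noted that the bound can be relaxed for affine dynamics. Ji and Xu \cite{JX} allow quadratic growth with nonlinear dynamics, for a different algorithm that changes the control on adaptively chosen time intervals. To our knowledge, it was not known whether the conclusion of \cite{TM} needs the bound.

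We first show that it does. In our example the drift is smooth, the noise is additive and arbitrarily small, and the gradient of the terminal cost may grow arbitrarily slowly. Yet MSA oscillates forever, whatever $\mu$ and $T$ are. With a time-dependent control gain, the failure occurs for an open dense set of initial guesses, and for the modified MSA with any fixed penalty (Theorem \ref{div}).

We then determine how much of the conclusion of \cite{TM} survives for additive noise and Lipschitz cost gradients. The iterates approach any fixed point up to an error floor. With unit constants, the logarithm of the worst floor is of order $-T^{-5}$ as $T\to0$ and $-\mu^5$ as $\mu\to\infty$. When the Jacobian of the drift does not depend on the control, we find the exact constants, and our example attains them (Theorem \ref{main}). The exponent has a simple explanation. On the time scale $m=T$ or $m=1/\mu$, one iteration multiplies an error by about $m^2|Y|$, where $Y$ is the adjoint process. Instability therefore needs an excursion of size $m^{-2}$, from a noise of variance $\eps^2m$.

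Some of our ingredients are classical. Divergence caused by rare Gaussian excursions is known for Euler schemes \cite{HJK}. Our Lyapunov function is a conditional version of the one for the concave--convex procedure \cite{YR}, and its use to detect period two recalls \cite{GO}. The upper bound applies Legendre's Riccati device \cite{GF} along a martingale.

\section{Preliminaries}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The filtration $(\mathcal F_t)$ is the augmented filtration of a Brownian motion $W$, and $\E_t:=\E[\,\cdot\,|\mathcal F_t]$. For progressively measurable $u$, we set
$$\|u\|_{\cH}^2:=\E\int_0^T|u_t|^2dt,\qquad \|u\|_{\cA}:=\sup_{t\le T}\|u_t\|_{L^2}.$$
The second norm is the one used in \cite{TM}, and $\|u\|_\cH\le\sqrt T\|u\|_\cA$. The real processes with $\|u\|_\cH<\infty$ form the Hilbert space $\cH$.

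\subsection{Some tools}
We use two known results (see \cite[Ch. IV]{RY} and \cite{Dan}).

\begin{theorem}[Exponential inequality]\label{expo}
If $M$ is a continuous local martingale with $M_0=0$ and $\langle M\rangle_t\le v$, then $\PP(\sup_{s\le t}M_s\ge x)\le e^{-x^2/(2v)}$ for $x>0$.
\end{theorem}

\begin{theorem}[Danskin]\label{danskin}
Let $A$ be compact, and let $f(z,a)$ and $D_zf(z,a)$ be continuous. If $f(z,\cdot)$ has a unique minimizer $a(z)\in A$ for each $z$, then $z\mapsto\min_Af(z,\cdot)$ is $C^1$, with gradient $D_zf(z,a(z))$.
\end{theorem}

\subsection{Stochastic optimal control problem}
Let $\cA$ be the set of progressively measurable controls with values in a compact set $A$. We consider
\begin{gather*}
dX_t=b(t,X_t,\alpha_t)dt+\sigma(t)dW_t,\qquad X_0=0,\\
J(\alpha)=\E\Big[\int_0^T\varphi(t,X_t,\alpha_t)dt+\psi(X_T)\Big].
\end{gather*}
All dimensions are arbitrary. The coefficients and their first derivatives in $x$ are continuous. Since the noise is additive, we may use the Hamiltonian
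$$H(t,x,y,a):=\langle y,b(t,x,a)\rangle+\varphi(t,x,a).$$

\begin{assumption}\label{ass}
Let $\mu,T,\eps>0$. For all arguments:
\begin{enumerate}
\item $A$ lies in the closed unit ball and $\|\sigma(t)\|_F\le\eps$.
\item $\langle x-\bar x,b(t,x,a)-b(t,\bar x,a)\rangle\le-\mu|x-\bar x|^2$.
\item $|b(t,x,a)-b(t,x,\bar a)|\le|a-\bar a|$.
\item $D_xb$, $D_x\varphi$ and $D_x\psi$ are $1$-Lipschitz for the distance $|x-\bar x|+|a-\bar a|$.
\item $|b(t,0,a)|$, $|D_x\varphi(t,0,a)|$ and $|D_x\psi(0)|$ are at most $1$.
\item $H(t,x,y,\cdot)$ has a unique minimizer $h(t,x,y)\in A$, and $h$ is $1$-Lipschitz for the distance $|x-\bar x|+|y-\bar y|$.
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite{TM} for additive noise, with unit constants and without the global bounds on $D_x\varphi$ and $D_x\psi$. We denote by $\cC_2$ the class of all such problems, and by $\cC_1$ the subclass in which $D_xb$ does not depend on $a$.

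The adjoint equation is $dY_t=-D_xH(t,X_t,Y_t,\alpha_t)dt+Z_tdW_t$, with $Y_T=D_x\psi(X_T)$. Its solution is
\begin{equation}\label{Y}
Y_t=\E_t\Big[\Phi_{t,T}^\top D_x\psi(X_T)+\int_t^T\Phi_{t,s}^\top D_x\varphi(s,X_s,\alpha_s)ds\Big],
\end{equation}
where $\partial_s\Phi_{t,s}=D_xb(s,X_s,\alpha_s)\Phi_{t,s}$ and $\Phi_{t,t}$ is the identity. By item 2, $|\Phi_{t,s}|\le e^{-\mu(s-t)}$.

\subsection{The method of successive approximations}
We put $\MSA(\alpha)_t:=h(t,X_t,Y_t)$ and $\alpha^{k+1}:=\MSA(\alpha^k)$. The fixed points are the controls that satisfy the Stochastic Maximum Principle (SMP). For $\chi\in\{1,2\}$, the \emph{error floor} is
$$\Err_\chi:=\sup\ \limsup_{k\to\infty}\|\alpha^k-\alpha^*\|_\cA .$$
The supremum runs over problems in $\cC_\chi$, fixed points $\alpha^*$ and initial guesses $\alpha^0$. It depends only on $\mu$, $T$ and $\eps$.

Given a bounded Borel function $\rho:[0,T]\to[0,\infty)$, the \emph{modified MSA} takes for $\alpha^{k+1}_t$ a minimizer over $A$ of
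$$H(t,X^k_t,Y^k_t,a)+\tfrac12\rho(t)|a-\alpha^k_t|^2,$$
where $X^k,Y^k$ are associated with $\alpha^k$. The case $\rho=0$ is MSA, and a constant $\rho$ gives the penalty of \cite{SS}. On the example below, the augmented Hamiltonian of \cite{KSS} has this form with $\rho$ a multiple of $\theta^2$.

\section{Divergence of MSA}
\begin{assumption}\label{assg}
The function $g:\mathbb R\to\mathbb R$ is convex and nondecreasing, $g'$ is $1$-Lipschitz, $g'(0)\le1$, and $g'(u)\to\infty$ as $u\to\infty$.
\end{assumption}

The main case is $g(u)=\frac12(u^+)^2$. One may also take $g$ smooth, with $g'$ growing as slowly as desired.

Let $\lambda:=\mu+\frac12$, $\ell(p):=\sqrt{1+p^2}-1$ and $A:=[-1,1]$. For a Borel gain $\theta:[0,T]\to[0,1]$, problem $(\mathrm P_\theta)$ has state $X=(P,U)$, a scalar Brownian motion, and
\begin{equation}\label{ex}
\begin{split}
dP_t&=(-\lambda P_t+\theta(t)\alpha_t)dt,\\
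dU_t&=(-\lambda U_t+\ell(P_t))dt+\eps\,dW_t,\\
J(\alpha)&=\E\Big[\tfrac12\int_0^T\alpha_t^2dt+g(U_T)\Big].
\end{split}
\end{equation}
We have $|\ell'|\le1$, $0\le\ell''\le1$ and $h(t,x,y)=\Pi(-\theta(t)y_1)$, where $\Pi$ is the projection on $A$. The symmetric part of $D_xb$ has eigenvalues $-\lambda\pm\ell'/2\le-\mu$. So $(\mathrm P_\theta)$ belongs to $\cC_1$ when $\theta$ is continuous. Discontinuous gains serve only for comparison.

\begin{theorem}\label{div}
Let $\mu,T,\eps>0$ and let $g$ satisfy Assumption \ref{assg}. In $(\mathrm P_\theta)$, $J$ is strongly convex for $\|\cdot\|_\cH$, and $0$ is the only optimal control and the only fixed point of MSA, up to null sets. In each of the following cases, $\inf_k\|\alpha^k\|_\cH>0$ and $(\alpha^k)$ converges for neither $\|\cdot\|_\cH$ nor $\|\cdot\|_\cA$.
\begin{enumerate}
\item The gain is $\theta\equiv1$, and MSA starts from any deterministic $\alpha^0\ge0$ that is not a.e. zero.
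\item The gain vanishes on $[0,t_0]$ and is positive on $(t_0,T]$, where $0<t_0<T$. The penalty $\rho$ is arbitrary, and the modified MSA starts in a certain open dense subset $\mathcal O_\rho$ of $(\cA,\|\cdot\|_\cA)$. This subset contains every deterministic control that is not a.e. zero on $[t_0,T]$.
\end{enumerate}
\end{theorem}

To prepare the proof, write $U_T=V+Q(\alpha)$, where
$$V:=\eps\!\int_0^T\!\! e^{-\lambda(T-s)}dW_s,\quad Q(\alpha):=\!\int_0^T\!\! e^{-\lambda(T-s)}\ell(P_s)ds.$$
The functional $Q$ is pathwise convex and even. From $\lambda\ge\frac12$, $|P|\le2$ and $\ell(p)\le p^2/2$, we get
\begin{equation}\label{Q}
0\le Q(\alpha)\le\min\Big\{4,\ 2\int_0^T\theta^2\alpha^2dt\Big\}.
\end{equation}
Also, $Q$ is $2$-Lipschitz for the norm of $L^2(0,T)$. By \eqref{Y}, the first component of the adjoint process is
\begin{equation}\label{YP}
Y^P_t=e^{-\lambda(T-t)}\,\E_t\Big[g'(U_T)\int_t^T\ell'(P_s)ds\Big].
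\end{equation}
If $\theta=0$ on $[0,t_0)$, where $0\le t_0<T$, we define the random variables
\begin{align*}
F(\alpha)&:=\E_{t_0}[g(V+Q(\alpha))-g(V)]\ge0,\\
\cL(\alpha)&:=\E_{t_0}\int_{t_0}^T(\tfrac12+\rho)\alpha^2dt-F(\alpha),
\end{align*}
and $\Psi:=\E_{t_0}[(|V|+5)^2]$.

\begin{lemma}\label{lyap}
If $\theta=0$ on $[0,t_0)$, the modified MSA satisfies, for every $k$,
\begin{gather}
\cL(\alpha^{k+1})+\tfrac12\E_{t_0}\!\int_{t_0}^T(\alpha^{k+1}+\alpha^k)^2dt\le\cL(\alpha^k)\ \text{ a.s.},\label{desc}\\
\E\int_{t_0}^T(\alpha^k)^2dt\ge\E\Big[\frac{\min\{\cL(\alpha^0),0\}^2}{8\Psi}\Big].\label{stay}
\end{gather}
\end{lemma}

\begin{proof}
Write $\alpha=\alpha^k$ and $\alpha'=\alpha^{k+1}$, and let $Y^P$ be associated with $\alpha$. The convexity of $g$ and $\ell$, the sign of $g'$, Fubini's theorem and \eqref{YP} give, for any $\beta\in\cA$,
$$F(\beta)-F(\alpha)\ge\E_{t_0}\int_{t_0}^T\theta Y^P(\beta-\alpha)dt.$$
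We choose $\beta=-\alpha'$, so that $F(\beta)=F(\alpha')$. The minimality of $\alpha'$ means that
$$(\alpha'+\theta Y^P+\rho(\alpha'-\alpha))(a-\alpha')\ge0\quad\text{for all }a\in A.$$
With $a=-\alpha$, this becomes
$$-\theta Y^P(\alpha'+\alpha)\ge(\tfrac12+\rho)(\alpha'^2-\alpha^2)+\tfrac12(\alpha'+\alpha)^2,$$
and \eqref{desc} follows. In particular, $F(\alpha^k)\ge-\cL(\alpha^0)$.

Next, $g(V+Q)-g(V)\le(|V|+5)Q$. By the conditional Cauchy--Schwarz inequality and \eqref{Q},
$$F(\alpha^k)^2\le8\Psi\,\E_{t_0}\int_{t_0}^T(\alpha^k)^2dt.$$
Together these two bounds give \eqref{stay}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{div}]
We have $J(\alpha)=\frac12\|\alpha\|_\cH^2+\E g(V+Q(\alpha))$, and the last term is convex and minimal at $0$. By \eqref{YP}, $0$ is a fixed point. By \eqref{desc} with $t_0=0$, there is no other.

\textbf{Case 2.} Let $\mathcal O_\rho:=\{\alpha:\PP(\cL(\alpha)<0)>0\}$. For $\alpha^0\in\mathcal O_\rho$, the right side of \eqref{stay} is positive. Since $\E\cL$ is bounded below, \eqref{desc} shows that $(\alpha^{k+1}+\alpha^k)\one_{[t_0,T]}\to0$ in $\cH$. A limit of $(\alpha^k)$ would therefore vanish on $[t_0,T]$, contradicting \eqref{stay}.

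If $\beta$ is deterministic and $\theta\beta$ is not a.e. zero, then $Q(\beta)$ is a positive number, and
\begin{equation}\label{det}
\cL(\beta)\le\int_{t_0}^T(\tfrac12+\rho)\beta^2dt-Q(\beta)\,\E_{t_0}g'(V).
\end{equation}
The variable $V_0:=\E_{t_0}V$ is a nondegenerate Gaussian, and $\E_{t_0}g'(V)\ge\frac12g'(V_0)$. Hence $\cL(\beta)<0$ on $\{V_0\ge x\}$ for all large $x$, and $\beta\in\mathcal O_\rho$.

The set $\mathcal O_\rho$ is open because $\cL:\cA\to L^1(\Omega)$ is continuous. To see that it is dense, replace a given control by $1$ on $[t_0,T]\times\{V_0\ge x\}$. On the event $\{V_0\ge x\}\in\mathcal F_{t_0}$, the new value of $\cL$ is $\cL(1)$, which is negative for large $x$. The change has norm at most $2\PP(V_0\ge x)^{1/2}$, which tends to $0$.

\textbf{Case 1.} Put $\cT_\theta(\alpha):=\Pi(\theta Y^P)$, computed in $(\mathrm P_\theta)$. This map is odd and $\MSA=-\cT_\theta$, so $\MSA^k=(-1)^k\cT_\theta^k$. On nonnegative controls, \eqref{YP} shows that $\cT_\theta(\alpha)$ is nonnegative and nondecreasing in both $\theta$ and $\alpha$. The iterates of $(\mathrm P_1)$ thus satisfy
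\begin{equation}\label{comp}
(-1)^k\alpha^k\ge\cT_\theta^k(\beta)\ge0\quad\text{if }0\le\beta\le\alpha^0.
\end{equation}
Choose $t_0>0$ such that $\alpha^0$ is not a.e. zero on $[t_0,T]$, and take $\theta=\one_{[t_0,T]}$ and $\beta=\alpha^0$. By \eqref{det}, \eqref{stay} and \eqref{comp}, $\inf_k\|\alpha^k\|_\cH>0$. The signs alternate, so $|\alpha^{k+1}-\alpha^k|\ge|\alpha^k|$ and the sequence does not converge.
\end{proof}

\begin{corollary}\label{two}
Replace $g$ by $-g$ in $(\mathrm P_1)$. For all $\mu,T,\eps>0$, the SMP of the new problem has two distinct solutions $0$ and $\bar\alpha$. Moreover, $\|\bar\alpha\|_\cH=\inf_k\|\cT_1^k(1)\|_\cH$.
\end{corollary}

\begin{proof}
Now $\MSA=\cT_1$, and the sequence $\cT_1^k(1)$ is nonnegative and nonincreasing. Its limit $\bar\alpha$ is a fixed point by dominated convergence in \eqref{YP}. It is nonzero by Theorem \ref{div}.
\end{proof}

\section{Lower bound on the error floor}
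From now on $\eps$ is fixed. We treat the two regimes of \cite{TM} together, using an index $\nu$ and a time scale $m\to0$:
\begin{center}
\begin{tabular}{ccccc}
$\nu$ & limit & $m$ & $R_\nu$ & $v(r)$\\\hline
$0$ & $T\to0$, $\mu$ fixed & $T$ & $1$ & $1-r$\\
$1$ & $\mu\to\infty$, $T$ fixed & $1/\mu$ & $\infty$ & $e^{-2r}/2$
\end{tabular}
\end{center}
The rescaled remaining time is $r_t:=(T-t)/m$. We define
\begin{equation}\label{I}
\Lambda(r):=\inf_w\frac{\int_0^re^{2\nu s}w'(s)^2ds}{\int_0^re^{\nu s}w(s)^2ds},\quad I_\nu:=\inf_{0<r<R_\nu}\frac{\Lambda(r)^2}{4v(r)},
\end{equation}
where $w$ runs over the nonzero functions of $H^1(0,r)$ with $w(r)=0$. Extending $w$ by zero shows that $\Lambda$ is nonincreasing. The Cauchy--Schwarz inequality gives $\Lambda(r)\ge r^{-2}$, so $0<I_\nu<\infty$. For $\nu=0$ we have $\Lambda(r)=\pi^2/(4r^2)$. The infimum is then attained at $r=4/5$, and
$$I_0=\frac{3125\,\pi^4}{16384}.$$

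\begin{theorem}\label{lower}
In $(\mathrm P_1)$ with $g(u)=\frac12(u^+)^2$ and $\alpha^0\equiv1$, the iterates of MSA satisfy, in both regimes,
$$\liminf_{m\to0}\ \eps^2m^5\log\inf_k\|\alpha^k\|_\cH\ge-I_\nu.$$
\end{theorem}

\begin{proof}
Fix $r\in(0,R_\nu)$ and $\delta>0$. Choose $w\in C^1$ with $w(r)=0$ whose quotient $\kappa$ in \eqref{I} is at most $\Lambda(r)+\delta$. Replacing $w(s)$ by $\int_s^r|w'|$ does not increase the quotient. After scaling, we may thus assume $0\le-e^{\nu s}w'(s)\le1$.

For small $m$, $t_0:=T-mr$ is positive. Take $\theta=\one_{[t_0,T]}$ and $\rho=0$. Let $\beta_t:=-e^{\nu r_t}w'(r_t)$ on $[t_0,T]$, and $\beta_t:=0$ before $t_0$. Then
$$c:=\frac12\int_{t_0}^T\beta^2dt=\frac m2\int_0^re^{2\nu s}w'^2ds.$$
Since $\lambda m\to\nu$, uniformly on $[t_0,T]$ we have
\begin{align*}
P_t&=-m\int_{r_t}^re^{-\lambda m(s-r_t)}e^{\nu s}w'(s)ds\\
&=m\big(e^{\nu r_t}w(r_t)+o(1)\big).
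\end{align*}
Hence $Q(\beta)=\frac12m^3(\int_0^re^{\nu s}w^2ds+o(1))$, and
$$x:=(1+\delta)c/Q(\beta)=(1+\delta+o(1))\,\kappa m^{-2}.$$

Let $B:=\{x\le V_0\le2x\}$, where $V_0=\E_{t_0}V$. On $B$ we have $\E_{t_0}V^+\ge x$, so \eqref{det} gives $\cL(\beta)\le-\delta c$. Also $\Psi\le(2x+\eps+5)^2$ on $B$. By \eqref{stay} and \eqref{comp},
$$\|\alpha^k\|_\cH^2\ge\frac{\delta^2c^2\,\PP(B)}{8(2x+\eps+5)^2}\quad\text{for all }k.$$
The factor multiplying $\PP(B)$ is of order $m^6$. The variable $V_0$ is a centered Gaussian with variance $\eps^2m(v(r)+o(1))$. Therefore
$$\eps^2m^5\log\PP(B)\to-\frac{(1+\delta)^2\kappa^2}{2v(r)}.$$
We take square roots, let $\delta\to0$, and optimize over $r$.
\end{proof}

\section{Growth of the adjoint process}
We now consider any problem in $\cC_\chi$. Fix $\delta\in(0,1)$ and assume $m\le1$. The constants $C$, the terms $o(1)$ and the meaning of ``small $m$'' depend only on $\delta$, $\eps$ and, when $\nu=1$, on $T$.

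Put $\bar\mu:=\nu/m\le\mu$, so that $\int_0^Te^{-\bar\mu s}ds\le m$. The operators
\begin{align*}
(Su)_t&:=\int_0^te^{-\bar\mu(t-s)}u_sds,\\
(S^*u)_t&:=\E_t\int_t^Te^{-\bar\mu(s-t)}u_sds
\end{align*}
are adjoint on $\cH$ and have norm at most $m$.

The next theorem replaces the uniform bound on $Y$ in \cite{TM}. It bounds $Y$ by a part that cannot destabilize MSA plus an exponentially small part.

\begin{theorem}\label{split}
For small $m$ and any control, there are progressively measurable processes $G,\Xi\ge0$ such that $1+|Y|\le G+\Xi$, $G\le Cm^{-2}$, and
\begin{gather}
\chi\|\sqrt G\,Su\|_\cH^2\le(1-\delta/5)\|u\|_\cH^2\quad\text{for all }u\in\cH,\label{hardy}\\
\|\Xi\|_\cH\le\exp\Big(-\frac{(1-\delta)^7I_\nu}{\chi^2\eps^2m^5}\Big).\label{tail}
\end{gather}
\end{theorem}

\begin{lemma}\label{growth}
Let $C_0:=4+\eps^2/2$. There are a continuous adapted process $\zeta\ge0$ and a continuous martingale $N\ge0$ such that $N_0=C_0$, $d\langle N\rangle_t\le\eps^2dt$, $\langle N\rangle_t\le\eps^2m\,v(r_t)$, and
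\begin{gather}
|Y_t|\le e^{-\nu r_t}N_t+m(C_0+\zeta_t),\label{Ybound}\\
\PP(\zeta_t\ge C_0+x)\le e^{-x^2/(2\eps^2m)}\quad(x>0).\label{zeta}
\end{gather}
Each moment of $Y_t$ is bounded in terms of its order and $\eps$ only.
\end{lemma}

\begin{proof}
Let $\xi:=\sqrt{1+|X|^2}$. Since $\langle x,b(t,x,a)\rangle\le-\bar\mu|x|^2+|x|$, It\^o's formula gives
$$d\xi_t\le(-\bar\mu\xi_t+\bar\mu+1+\eps^2/2)dt+dM_t,$$
where $M$ is a martingale with $d\langle M\rangle_t\le\eps^2dt$. Hence
$$1+|X_t|\le\zeta_t:=C_0+\int_0^te^{-\bar\mu(t-s)}dM_s.$$
The martingale $N_t:=\E_t\zeta_T=C_0+\int_0^te^{-\bar\mu(T-s)}dM_s$ has the stated properties. We have $|D_x\psi(X_T)|\le\zeta_T$, $|D_x\varphi(s,X_s,\alpha_s)|\le\zeta_s$, and $\E_t\zeta_s\le C_0+\zeta_t$ for $s\ge t$. So \eqref{Y} gives \eqref{Ybound}. Theorem \ref{expo} gives \eqref{zeta} and the moment bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{split}]
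\textbf{Step 1: a barrier.} If $\nu=0$, let $R:=1$. If $\nu=1$, choose $R$ with $e^{-R}\le\delta/16$ and $v(R)\le1/(4I_1)$. Choose an integer $L$ with $R^5/L\le\delta/(4I_\nu)$, and put $s_j:=jR/L$. Define
$$c(r):=c_j:=(1-\delta)\Lambda(s_j)\quad\text{for }r\in[s_{j-1},s_j),\ 1\le j\le L,$$
and $c(r):=1$ for $r\ge R$. Let
\begin{gather*}
K_t:=\chi(1+\delta)m^2N_t,\qquad t_1:=T-mR\ge0,\\
\tau:=\inf\{t\le T:K_t\ge c(r_t)\},\qquad\inf\emptyset:=\infty,\\
B_t:=\{\tau\le t\}\cup\{\zeta_t>m^{-5/2}\}.
\end{gather*}
We set $G^0_t:=\one_{\{t_1\le t<\tau\}}e^{-\nu r_t}N_t$ and
$$G_t:=G^0_t+\frac{\delta}{8m^2},\qquad\Xi_t:=(1+|Y_t|)\one_{B_t}.$$
Then $G\le Cm^{-2}$. If $t<t_1\wedge\tau$, then $\nu=1$ and $K_t<1$, so $e^{-r_t}N_t\le\delta/(16m^2)$. For small $m$, we also have $1+mC_0+m^{-3/2}\le\delta/(16m^2)$. Thus \eqref{Ybound} gives $1+|Y|\le G+\Xi$.

\textbf{Step 2: proof of \eqref{tail}.} The function $v$ is $1$-Lipschitz and $\Lambda(s_j)\ge R^{-2}$. Hence
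$$\frac{v(s_{j-1})}{\Lambda(s_j)^2}\le\frac1{4I_\nu}+\frac{R^5}L\le\frac{1+\delta}{4I_\nu},$$
and so $c_j^2/v(s_{j-1})\ge4(1-\delta)^3I_\nu$. By Theorem \ref{expo}, the probability that $K_t\ge c_j$ at some time with $r_t\ge s_{j-1}$ is at most
\begin{equation}\label{prob}
\exp\Big(-\frac{2(1-\delta)^5I_\nu-o(1)}{\chi^2\eps^2m^5}\Big).
\end{equation}
The same bound holds for reaching $1$ while $r_t\ge R$. For $\nu=1$ this follows from the choice of $R$. For $\nu=0$ the only such time is $t=0$, and $K_0<1$.

By \eqref{zeta}, $\PP(\zeta_t>m^{-5/2})\le\exp(-m^{-6}/C)$. Summing these $L+2$ probabilities, we see that $\PP(B_t)$ also has a bound of the form \eqref{prob}. H\"older's inequality and the moment bounds give $\E\Xi_t^2\le C\PP(B_t)^{1-\delta}$. This proves \eqref{tail}.

\textbf{Step 3: a Riccati equation.} For $\kappa\in\mathbb R$, let $w(\cdot,\kappa)$ solve
$$(e^{2\nu r}w')'+\kappa e^{\nu r}w=0,\qquad w(0)=1,\quad w'(0)=0.$$
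If $w(s,\kappa)=0$, we multiply by $w$ and integrate over $[0,s]$ to find $\kappa\ge\Lambda(s)$. So $w>0$ on the compact set
$$\mathcal R:=\bigcup_{j=1}^L[0,s_j]\times[0,c_j],$$
and the equation gives $w'\le0$ there. The function $\gamma:=-w'/w$ is smooth near $\mathcal R$ and nonnegative on $\mathcal R$. It satisfies $\gamma(0,\kappa)=0$ and
\begin{equation}\label{ric}
\partial_r\gamma=\kappa e^{-\nu r}-2\nu\gamma+\gamma^2.
\end{equation}
If $\nu=1$ and $\kappa\le1$, then $\partial_r\gamma\le(1-\gamma)^2$, and therefore $\gamma\le1$.

\textbf{Step 4: proof of \eqref{hardy}.} By density, we may assume that $u$ is bounded. Let $p:=Su$. On the event $\{\tau>t_1\}\in\mathcal F_{t_1}$, continuity gives $(r_t,K_t)\in\mathcal R$ for $t_1\le t\le\tau\wedge T$. For these times, put $\Gamma_t:=\gamma(r_t,K_t)/m$.

The process $K$ is a martingale with $d\langle K\rangle_t\le Cm^4dt$. By It\^o's formula and \eqref{ric}, the drift of $\Gamma$ is at most
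$$-\chi(1+\delta)G^0+2\bar\mu\Gamma-\Gamma^2+Cm^3.$$
Since $dp=(u-\bar\mu p)dt$ and $2\Gamma pu-\Gamma^2p^2\le u^2$, the drift of $\Gamma p^2$ is at most
$$u^2-\chi(1+\delta)G^0p^2+Cm^3p^2.$$
The stochastic integral has a bounded integrand, and $\Gamma\ge0$. Integrating from $t_1$ to $\tau\wedge T$, we obtain
\begin{multline*}
\chi(1+\delta)\|\sqrt{G^0}\,p\|_\cH^2\le\E\big[\one_{\{\tau>t_1\}}\Gamma_{t_1}p_{t_1}^2\big]\\
+\E\int_{t_1}^Tu^2dt+Cm^5\|u\|_\cH^2.
\end{multline*}
If $\nu=0$, then $t_1=0$ and $p_{t_1}=0$. If $\nu=1$, then $K_{t_1}<1$ on $\{\tau>t_1\}$, so $\Gamma_{t_1}\le1/m$ there, while $p_{t_1}^2\le m\int_0^{t_1}u^2dt$. In both cases the right side is at most $(1+Cm^5)\|u\|_\cH^2$. Hence
$$\chi\|\sqrt G\,p\|_\cH^2\le\Big(\frac{1+Cm^5}{1+\delta}+\frac\delta4\Big)\|u\|_\cH^2.$$
Since $1/(1+\delta)\le1-\delta/2$, this gives \eqref{hardy} for small $m$.
\end{proof}

\section{Stability of the state and adjoint processes}
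When $D_xb$ depends on $a$, the Lipschitz constant of $D_xH$ in $a$ may grow like $|y|$. The next lemma shows that this growth does not appear along minimizers. We omit the argument $t$.

\begin{lemma}\label{env}
For all $x,y,y'$, we have
$$|D_xH(x,y,h(x,y'))-D_xH(x,y,h(x,y))|\le3|y'-y|.$$
\end{lemma}

\begin{proof}
Let $e:=y'-y$, $a_s:=h(x,y+se)$ and $H^*:=\min_AH$. By Theorem \ref{danskin}, the function
$$f(z):=H^*(z,y')-H^*(z,y)-\int_0^1\langle e,b(z,a_s)\rangle ds$$
is differentiable, and
$$f(z)=\int_0^1\langle e,b(z,h(z,y+se))-b(z,a_s)\rangle ds.$$
Thus $|f(z)|\le|e||z-x|$, which gives $|Df(x)|\le|e|$. By Theorem \ref{danskin} again,
\begin{multline*}
Df(x)=D_xH(x,y,a_1)-D_xH(x,y,a_0)\\
+\int_0^1\big(D_xb(x,a_1)-D_xb(x,a_s)\big)^\top e\,ds.
\end{multline*}
The integral has norm at most $2|e|$.
\end{proof}

Let $\alpha^*$ be a fixed point, with processes $X^*,Y^*$. For the iterates of MSA, we write
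$$u^k:=|\alpha^k-\alpha^*|,\qquad p^k:=Su^k,\qquad y^k:=|Y^k-Y^*|.$$

\begin{theorem}\label{stab}
For a problem in $\cC_\chi$ and $k\ge1$, we have
$$u^{k+1}\le p^k+y^k,\qquad y^k_t\le e^{-\nu r_t}\E_tp^k_T+(S^*\Delta^k)_t,$$
where
$$\Delta^k:=(1+|Y^*|)\big(p^k+(\chi-1)p^{k-1}\big)+u^k+3y^{k-1}.$$
\end{theorem}

\begin{proof}
The noise cancels in $X^k-X^*$. Items 2 and 3 of Assumption \ref{ass} and Gronwall's lemma give $|X^k-X^*|\le p^k$ pathwise. The first inequality then follows from item 6.

The difference $Y^k-Y^*$ solves the linear adjoint equation along $(X^k,\alpha^k)$, with terminal value of norm at most $p^k_T$ and source
$$\eta:=D_xH(X^k,Y^*,\alpha^k)-D_xH(X^*,Y^*,\alpha^*).$$
By variation of constants, as in \eqref{Y}, it suffices to show that $|\eta|\le\Delta^k$.

If $\chi=1$, then $|\eta|\le(1+|Y^*|)p^k+u^k$. If $\chi=2$, let $\hat a:=h(X^*,Y^{k-1})$, so that $|\alpha^k-\hat a|\le p^{k-1}$. We add and subtract $D_xH(X^*,Y^*,\hat a)$. Item 4 and Lemma \ref{env} give
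$$|\eta|\le(1+|Y^*|)(p^k+p^{k-1})+3y^{k-1}.\qedhere$$
\end{proof}

\section{The error floor of MSA}
\begin{theorem}\label{main}
Fix $\eps>0$. For the class $\cC_1$,
\begin{align*}
\lim_{T\to0}\ \eps^2T^5\log\Err_1&=-\frac{3125\,\pi^4}{16384}&&(\mu\text{ fixed}),\\
\lim_{\mu\to\infty}\ \eps^2\mu^{-5}\log\Err_1&=-I_1&&(T\text{ fixed}).
\end{align*}
For the class $\cC_2$, all limit points of $\eps^2m^5\log\Err_2$ lie in $[-I_\nu,-I_\nu/4]$. The same statements hold if $\Err_\chi$ is replaced by the supremum over $\cC_\chi$ of the $\|\cdot\|_\cA$-distance between two solutions of the SMP.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{lower} and Corollary \ref{two}, because $\cC_1\subset\cC_2$ and $T$ is bounded in both regimes. Since a fixed point may be taken as the initial guess, it remains to bound $\Err_\chi$ from above.

We apply Theorem \ref{split} to $\alpha^*$. By \eqref{hardy}, the operator $S^*GS=(\sqrt GS)^*(\sqrt GS)$ has norm at most $(1-\delta/5)/\chi$. Since $p^k\le2$, we have
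$$(1+|Y^*|)p^k\le GSu^k+2\Xi.$$
The Cauchy--Schwarz inequality gives $\|p^k_t\|_{L^2}\le\sqrt m\|u^k\|_\cH$. So the process $t\mapsto e^{-\nu r_t}\E_tp^k_T$ has norm at most $m\|u^k\|_\cH$ in $\cH$.

Let $\bar u:=\limsup_k\|u^k\|_\cH$ and $\bar y:=\limsup_k\|y^k\|_\cH$. They are finite, by the compactness of $A$ and Lemma \ref{growth}. Theorem \ref{stab} gives
\begin{align*}
\bar u&\le m\bar u+\bar y,\\
\bar y&\le(1-\delta/5+2m)\bar u+3m\bar y+4m\|\Xi\|_\cH.
\end{align*}
For small $m$, it follows that $\bar u+\bar y\le C\|\Xi\|_\cH$. Since $G\le Cm^{-2}$, we also get $\limsup_k\|\Delta^k\|_\cH\le Cm^{-1}\|\Xi\|_\cH$.

Finally, Theorem \ref{stab} and the Cauchy--Schwarz inequality give, for every $t$,
$$\|u^{k+1}_t\|_{L^2}\le2\|u^k\|_\cH+\|\Delta^k\|_\cH.$$
All constants are uniform over the class. By \eqref{tail},
$$\Err_\chi\le\frac Cm\exp\Big(-\frac{(1-\delta)^7I_\nu}{\chi^2\eps^2m^5}\Big).$$
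We let $m\to0$ and then $\delta\to0$.
\end{proof}

\begin{remark}
The floor is caused by the noise. If $\sigma=0$, then $N=\zeta=C_0$ in Lemma \ref{growth}. The proof above then applies with $G$ constant and $\Xi=0$. So MSA converges on the noiseless version of $(\mathrm P_1)$ for small $m$, in agreement with \cite{SB}.
\end{remark}

\begin{remark}
We do not determine the exact constant for $\cC_2$, and the upper bound does not cover state-dependent diffusions. The noise in \eqref{ex} is degenerate, as \cite{TM} permits, and we claim no lower bound under uniform ellipticity. Theorem \ref{div} concerns penalties that do not change with $k$, so it does not apply to adaptive methods such as \cite{JX}.
\end{remark}

\end{document}
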